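\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\AK}{\mathcal{A}_K}
\newcommand{\KW}{\mathrm{KW}\,}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\emp}{[\ ]}
\newcommand{\act}[1]{\mathit{#1}}
\newcommand{\kw}[1]{\ \mathbf{#1}\ }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Proof System for Plan Verification under the Exact Semantics of $\AK$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a Hoare-style proof system for the plan verification problems $\{X\}c\{Y\}$ and $\{X\}c\{\KW p\}$ under the exact (possible-world) semantics of the action language $\AK$, extended with while loops and unconditional nondeterministic effects. Assertions are sets of literals and of equivalences between literals, and each inference can be checked in polynomial time. The system is sound and complete: with $n$ fluents, every valid triple has a derivation of at most $12\cdot4^n|c|$ lines. When nondeterministic effects are allowed and $|c|\ge14n$, this bound is optimal for the system up to a constant factor, even if arbitrary sets of states are admitted as assertions. Two subsystems are sound and complete for the 0- and the 1-approximation. This extends the theorem of Zhao and Shen, which concerns the 0-approximation for loop-free plans in deterministic domains.
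\end{abstract}

\section{Introduction}

An agent that plans with incomplete knowledge needs \emph{sensing actions} to find out about the world, and \emph{conditional plans} to react to what it finds \cite{levesque}. Often the fact it needs cannot be sensed directly and has to be inferred from several observations.

Suppose, for instance, that a sealed box contains two switches $f$ and $g$, and that the agent can only look at a lamp $l$. Action $a_1$ lights the lamp exactly when $f\wedge g$ holds, and action $a_2$ lights it exactly when $f\wedge\neg g$ holds. After the plan
\[ a_1;\act{look};a_2;\act{look} \]
the agent knows whether $f$, since $f$ holds if and only if the lamp was seen lit.

The action language $\AK$ of Son and Baral \cite{sb} describes such domains. Its exact semantics represents knowledge by a set of possible states. Its 0- and 1-approximations keep only a set of known literals. They are cheaper, but both reject the plan above.

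Zhao and Shen \cite{zs} gave a sound and complete proof system for verifying loop-free plans in deterministic domains under the 0-approximation. They noted that it can be adapted to the 1-approximation, with side conditions that appear intractable. Later they treated cautious variants of the semantics \cite{cautious}. To our knowledge, no system of this kind has been given for the exact semantics (called SB-semantics in \cite{zs}).

Two obvious approaches run into difficulties. If sets of states are used as assertions, a single assertion may need $2^n$ bits, where $n$ is the number of fluents. Reasoning by cases on an unknown fluent is unsound, because within each case the agent is credited with knowing that fluent.

Our solution rests on two observations. First, a plan is correct for a set of initial states if and only if it is correct for every subset with at most two elements. Second, any two states agree on $f$, or on $g$, or on $f\equiv g$. So it \emph{is} sound to reason by the six overlapping cases
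\[ f,\qquad \neg f,\qquad g,\qquad \neg g,\qquad f\equiv g,\qquad f\equiv\neg g. \]
We build a proof system $\PR_D$ around this rule. Plans may contain loops, and actions may have unconditional nondeterministic effects. The results are as follows.
\begin{enumerate}
\item $\PR_D$ is sound and complete for total correctness under the exact semantics. Its assertions have at most $n$ members, its inferences are checkable in polynomial time, and $12\cdot4^n|c|$ lines suffice for a plan $c$ (Theorems \ref{sound} and \ref{complete}).
\item Two subsystems capture the 0- and the 1-approximation, again with inferences checkable in polynomial time (Theorem \ref{approx}).
\item With nondeterministic effects, $4^n|c|/32$ lines can be necessary for all $n\ge3$ and $|c|\ge14n$, even if every set of states is allowed as an assertion. If the case analysis is dropped and sets of states are used instead, a plan with one loop can require $2^{2^{n-3}}$ lines (Theorems \ref{tight} and \ref{double}).
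\item With nondeterministic effects, and assuming the Nondeterministic Strong Exponential Time Hypothesis, no sound and complete proof system of any kind has checking time exponential in $n$ with a base below $4$ (Theorem \ref{nseth}).
\end{enumerate}

Section 2 introduces the language and proves the reduction to pairs of states. Section 3 presents the proof system and proves the results above. Section 4 discusses related work and what remains open.

\section{The Language $\AK$ with Loops}

We recall $\AK$ and add two constructs whose syntax comes from Lobo, Mendez and Taylor \cite{lmt}: loops, and the unconditional form of nondeterministic effects.

\subsection{Syntax}

Fix a set of $n\ge1$ \emph{fluents}. A \emph{literal} $p$ is a fluent $f$ or its negation, and $\mathrm{fln}(p):=f$. The letters $\varphi,\psi$ denote sets of literals, read as conjunctions, and $\neg\varphi:=\{\neg p\mid p\in\varphi\}$. There are four kinds of \emph{propositions}:
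\[
\begin{array}{ll}
a\kw{causes}p\kw{if}\varphi, &\qquad \mathbf{executable}\ a\kw{if}\varphi,\\
a\kw{determines}f, &\qquad a\kw{may\ affect}f.
\end{array}
\]
Let $K(a)$ be the set of fluents that the action $a$ determines, and $N(a)$ the set of fluents that it may affect. We call $a$ a \emph{sensing action} if $K(a)\ne\emptyset$.

\begin{definition}
A \emph{domain description} $D$ is a finite set of propositions such that
\begin{enumerate}
\item if $D$ contains $a\kw{causes}p\kw{if}\varphi$ and $a\kw{causes}\neg p\kw{if}\psi$, then $\varphi\cap\neg\psi\neq\emptyset$;
\item if $D$ contains $a\kw{causes}p\kw{if}\varphi$, then $\mathrm{fln}(p)\notin N(a)$;
\item no sensing action occurs in a \textbf{causes} or \textbf{may affect} proposition.
\end{enumerate}
It is \emph{deterministic} if every $N(a)$ is empty.
\end{definition}

Initial knowledge is not part of $D$. It will be given by the precondition of a triple.

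\begin{definition}
A \emph{plan} is a finite sequence of \emph{instructions}. An instruction is an action or has one of the forms
\[ \mathbf{case}\ \varphi_1\to d_1.\ \cdots.\ \varphi_m\to d_m.\ \mathbf{endcase},\qquad \mathbf{while}\ \varphi\kw{do}d\ \mathbf{od}, \]
where $d,d_1,\dots,d_m$ are plans and $\varphi_1,\dots,\varphi_m$ are mutually exclusive. We write $\emp$ for the empty plan and $c;c'$ for concatenation. The number $|c|$ is one plus the number of instruction occurrences in $c$, nested ones included.
\end{definition}

A \emph{state} is a truth assignment to the fluents, and $S$ is the set of all states. A \emph{k-state} is a non-empty subset of $S$. A \emph{pair} is a k-state with one or two elements.

\begin{definition}
An \emph{assertion} $X$ is a consistent set of literals and of equivalences $p\equiv q$ between literals. The set of states satisfying $X$ is written $[X]$. An assertion consisting of literals only is an \emph{a-state}. A \emph{goal} $G$ is an assertion or an expression $\KW p$. For a k-state $\Sigma$, we write $\Sigma\models Y$ if $\Sigma\subseteq[Y]$, and $\Sigma\models\KW p$ if $p$ has the same value in all states of $\Sigma$.
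\end{definition}

Assertions with the same set of states are identified. An assertion is a system of linear equations over the two-element field, so it is equivalent to a subset with at most $n$ members. Consistency and $[X]\models G$ are decidable in polynomial time by Gaussian elimination.

\subsection{Exact Semantics}

Fix a domain description $D$. An action $a$ is \emph{executable} in $s$ if $D$ contains $\mathbf{executable}\ a\kw{if}\varphi$ with $\varphi$ true in $s$. It \emph{produces} $p$ in $s$ if $D$ contains $a\kw{causes}p\kw{if}\varphi$ with $\varphi$ true in $s$. The set $\Res(a,s)$ consists of the states obtained from $s$ by making the produced literals true and giving the fluents of $N(a)$ arbitrary values. Put $\Res(a,\Sigma):=\bigcup_{s\in\Sigma}\Res(a,s)$.

Let $\Phi(a,\Sigma)$ be the partition of $\Res(a,\Sigma)$ into classes of states that agree on $K(a)$. Thus a sensing action partitions $\Sigma$, while for any other action $\Phi(a,\Sigma)=\{\Res(a,\Sigma)\}$.

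A plan that begins with \textbf{case} or \textbf{while} has \emph{branches} $(B_j,c_j)$, where the sets $B_j\subseteq S$ are pairwise disjoint.
\begin{itemize}
\item For $c=\mathbf{case}\ \varphi_1\to d_1.\cdots.\ \varphi_m\to d_m.\ \mathbf{endcase};c'$, the branches are $([\varphi_j],\ d_j;c')$ for $j=1,\dots,m$.
\item For $c=\mathbf{while}\ \varphi\kw{do}d\ \mathbf{od};c'$, they are $([\varphi],\ d;c)$ and $(S\setminus[\varphi],\ c')$.
\end{itemize}

\begin{definition}\label{sem}
A \emph{configuration} $(\Sigma,c)$ consists of a k-state and a plan. Its \emph{successors} are given by two clauses.
\begin{itemize}
\item $(\Sigma,a;c')\to(\Sigma',c')$ if $a$ is executable throughout $\Sigma$ and $\Sigma'\in\Phi(a,\Sigma)$.
\item $(\Sigma,c)\to(\Sigma,c_j)$ if $(B_j,c_j)$ is a branch of $c$ and $\Sigma\subseteq B_j$.
\end{itemize}
Given a goal $G$, a configuration $(\Sigma,c)$ is \emph{successful} if $c=\emp$ and $\Sigma\models G$. It is \emph{failed} if it is not successful and has no successor. We write
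\begin{itemize}
\item $(\Sigma,c)\Downarrow_0G$ if $(\Sigma,c)$ is successful;
\item $(\Sigma,c)\Downarrow_{k+1}G$ if it is not failed and all its successors satisfy $\Downarrow_kG$;
\item $(\Sigma,c)\Downarrow G$ if $(\Sigma,c)\Downarrow_kG$ for some $k$.
\end{itemize}
A triple is \emph{valid}, written $D\models\{X\}c\{G\}$, if $([X],c)\Downarrow G$.
\end{definition}

Note that $\Downarrow_k$ implies $\Downarrow_{k+1}$ and that branching is finite. By K\"onig's lemma, a triple is valid exactly when every run terminates in a successful configuration.

\begin{remark}
For deterministic domains and loop-free plans this is the entailment relation of \cite{sb}. There a real state $s\in\Sigma$ is carried along. An action fails if it is not executable in $s$, and otherwise the states in which it is not executable are discarded from $\Sigma$. However, a query must hold for every initial real state. Until a failure occurs for one of them, nothing is discarded and every member of the current k-state occurs as the real state. So the two definitions accept the same plans. Also allowing initial k-states smaller than $[X]$ changes nothing, by the next lemma.
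\end{remark}

\begin{lemma}[Pair Lemma]\label{pair}
$(\Sigma,c)\Downarrow_kG$ if and only if $(P,c)\Downarrow_kG$ for every pair $P\subseteq\Sigma$. The same holds for $\Downarrow$. In particular, both relations are inherited by non-empty subsets of $\Sigma$.
\end{lemma}
\begin{proof}
We first establish three facts.
\begin{enumerate}
\item[(i)] \emph{$(\Sigma,c)$ is failed if and only if $(P,c)$ is failed for some pair $P\subseteq\Sigma$.}

Non-executability and $\Sigma\not\models Y$ are witnessed by one state, and $\Sigma\not\models\KW p$ by two. Suppose $\Sigma$ is contained in no branch set $B_j$. Then some state lies in no $B_j$, or two states lie in different ones. As the $B_j$ are disjoint, either case gives a failed pair. Conversely, executability, inclusion in $B_j$ and satisfaction of $G$ pass to subsets.

\item[(ii)] \emph{If $(\Sigma,c)\to(\Sigma',c')$ and $P'\subseteq\Sigma'$ is a pair, then $(P,c)\to(\Delta,c')$ for some pair $P\subseteq\Sigma$ and some $\Delta\supseteq P'$.}

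For a branch take $P=P'$. For an action $a$, form $P$ by choosing for each $s'\in P'$ some $s\in\Sigma$ with $s'\in\Res(a,s)$. The states of $P'$ agree on $K(a)$, so they lie in one member of $\Phi(a,P)$.

\item[(iii)] \emph{If $(\Sigma,c)$ is not failed, $P\subseteq\Sigma$ and $(P,c)\to(\Delta,c')$, then $(\Sigma,c)\to(\Sigma',c')$ for some $\Sigma'\supseteq\Delta$.}

For an action this follows from $\Res(a,P)\subseteq\Res(a,\Sigma)$. For a branch, $\Sigma$ lies in some $B_j$, and by disjointness $P$ lies in no other.
\end{enumerate}
Now use induction on $k$. The case $k=0$ follows from (i). Assume the equivalence for $k$, so that $\Downarrow_k$ passes to non-empty subsets.

If $(\Sigma,c)\Downarrow_{k+1}G$, then (i) and (iii) give $(P,c)\Downarrow_{k+1}G$ for every pair $P\subseteq\Sigma$. Conversely, suppose the latter. By (i), $(\Sigma,c)$ is not failed. Let $(\Sigma',c')$ be a successor. By (ii), every pair $P'\subseteq\Sigma'$ lies in some $\Delta$ with $(\Delta,c')\Downarrow_kG$, so $(P',c')\Downarrow_kG$. The induction hypothesis gives $(\Sigma',c')\Downarrow_kG$.

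The statement for $\Downarrow$ follows because there are finitely many pairs.
\end{proof}

\begin{lemma}\label{comp}
If $(\Sigma,d)\Downarrow Y$ and $([Y],e)\Downarrow G$, then $(\Sigma,d;e)\Downarrow G$.
\end{lemma}
\begin{proof}
For $d\ne\emp$, the successors of $(\Sigma,d;e)$ are those of $(\Sigma,d)$ with $e$ appended. Hence every run from $(\Sigma,d;e)$ reaches some $(\Delta,e)$ with $\Delta\subseteq[Y]$. By Lemma \ref{pair}, $(\Delta,e)\Downarrow G$.
\end{proof}

The \emph{continuations} of $c$ form the least set of plans that contains $c$ and is closed under removing the first instruction and under passing to the plan of a branch.

\begin{lemma}\label{cont}
A plan $c$ has at most $|c|$ continuations, each of length polynomial in that of $c$.
\end{lemma}
\begin{proof}
For every instruction occurrence $\iota$ define a plan $c_\iota$, working from the outside inwards. Take $\iota$ and the instructions after it in its own sequence. If that sequence is the body of a loop $\kappa$, append $c_\kappa$. If it is an arm of a case instruction $\kappa$, append $c_\kappa$ without its first instruction. The plans $c_\iota$, together with $\emp$, include $c$ and are closed under both operations. Each $c_\iota$ is a concatenation of at most $|c|$ parts of $c$.
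\end{proof}

\subsection{0- and 1-Approximation Semantics}

Let $X$ be an a-state. An action $a$ is \emph{0-executable} in $X$ if $D$ contains $\mathbf{executable}\ a\kw{if}\varphi$ with $\varphi\subseteq X$. The set $\Res_0(a,X)$ consists of the literals $p$ with $\mathrm{fln}(p)\notin N(a)$ such that
\begin{itemize}
\item $p\in X$, or $D$ contains $a\kw{causes}p\kw{if}\varphi$ with $\varphi\subseteq X$; and
\item $\psi\cap\neg X\ne\emptyset$ whenever $D$ contains $a\kw{causes}\neg p\kw{if}\psi$.
\end{itemize}
The action is \emph{1-executable} in $X$ if it is executable throughout $[X]$. The set $\Res_1(a,X)$ consists of the literals true throughout $\Res(a,[X])$. For $i=0,1$, both $i$-executability and $\Res_i(a,X)$ are monotone in $X$.

\begin{lemma}\label{res}
If $a$ is 0-executable in $X$, then it is executable throughout $[X]$. Moreover, $\Res(a,[X])\subseteq[\Res_0(a,X)]$. If $[X]$ is a single state, the converse implication and the converse inclusion also hold.
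\end{lemma}
\begin{proof}
The claims on executability are immediate. Let $p\in\Res_0(a,X)$ and $s\in[X]$. Then $p$ is true or produced in $s$, the literal $\neg p$ is not produced, and $\mathrm{fln}(p)\notin N(a)$. So $p$ holds throughout $\Res(a,s)$. If $[X]=\{s\}$, these three conditions are equivalent to $p\in\Res_0(a,X)$, and they select one literal for every fluent outside $N(a)$.
\end{proof}

For $i=0,1$, define $D\models_i\{X\}c\{G\}$ as in Definition \ref{sem}, changing only the clause for actions: $([X],a;c')\to([X'],c')$ if $a$ is $i$-executable in $X$ and $[X']$ is a class of $[\Res_i(a,X)]$ under agreement on $K(a)$. Here all assertions are a-states. For deterministic domains and loop-free plans, these are the approximations of \cite{sb} used in \cite{zs}.

\section{A Proof System for the Exact Semantics}

\subsection{The Proof System $\PR_D$}

One set of rules treats both kinds of goals. Below, $X$ and $Y$ are assertions, $G$ is a goal, and $X,\theta$ abbreviates $X\cup\{\theta\}$. In RULES 6 and 7, premises with an inconsistent precondition are omitted. Groups 1--5 are adapted from \cite{zs}.

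\begin{description}
\item AXIOM 1. (Empty)
\[ \{X\}\emp\{G\},\qquad\text{where }[X]\models G. \]

\item AXIOM 2. (Action)
\[ \{X\}a\{\Res_0(a,X)\}, \]
where $X$ is an a-state and $a$ is any action 0-executable in $X$.

\item RULE 3. (Sensing Action)
\[ \frac{\{X\}a\{\emptyset\},\quad\{X\cup X_1\}c\{G\},\ \cdots,\ \{X\cup X_m\}c\{G\}}{\{X\}a;c\{G\}}, \]
where $a$ is a sensing action and $X_1,\dots,X_m$ are the truth assignments to $K(a)$, written as sets of literals, that are consistent with $X$.

\item RULE 4. (Case and While)
\[ \frac{\{X\}c_j\{G\}}{\{X\}c\{G\}}, \]
where $(B_j,c_j)$ is a branch of $c$ and $[X]\subseteq B_j$.

\item RULE 5. (Composition)
\[ \frac{\{X\}d\{Y\},\quad\{Y\}e\{G\}}{\{X\}d;e\{G\}}. \]

\item RULE 6. (Two Cases)
\[ \frac{\{X,f\}a\{Y\},\quad\{X,\neg f\}a\{Y\}}{\{X\}a\{Y\}}, \]
where $a$ is a single action and $f$ is a fluent.

\item RULE 7. (Six Cases)
\[ \frac{\begin{array}{lll}
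\{X,f\}c\{G\},&\{X,g\}c\{G\},&\{X,f\equiv g\}c\{G\},\\
\{X,\neg f\}c\{G\},&\{X,\neg g\}c\{G\},&\{X,f\equiv\neg g\}c\{G\}
\end{array}}{\{X\}c\{G\}}, \]
where $f$ and $g$ are distinct fluents.
\end{description}

\begin{definition}
A \emph{derivation} is a finite list of triples, called its \emph{lines}, in which every line is an axiom or follows from earlier lines by a rule. We write $D\vdash\{X\}c\{G\}$ if this triple is a line of some derivation.
\end{definition}

The usual consequence rule follows from AXIOM 1 and RULE 5. Every inference can be checked in time polynomial in its length and that of $D$. For RULE 3, Gaussian elimination gives the required number $m$, so it is enough to check that $m$ distinct consistent assignments are listed. For RULE 4, the side condition says that $X$ entails a conjunction of literals or is inconsistent with one.

Directly from Definition \ref{sem}, $D\models\{X\}a\{Y\}$ is equivalent to
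\begin{equation}\label{single}
a\text{ is executable throughout }[X]\quad\text{and}\quad\Res(a,[X])\subseteq[Y].
\end{equation}

\begin{lemma}\label{action}
If (\ref{single}) holds and $[X]$ has $k$ states, then $\{X\}a\{Y\}$ has a derivation of at most $4k-1$ lines using groups 1, 2, 5 and 6. If $X$ and $Y$ are a-states, the derivation uses only a-states.
\end{lemma}
\begin{proof}
Use induction on $k$. If $k=1$, then $X$ is an a-state. By Lemma \ref{res}, both $\{X\}a\{\Res_0(a,X)\}$ and $\{\Res_0(a,X)\}\emp\{Y\}$ are axioms, and RULE 5 gives the third line. If $k>1$, apply RULE 6 to a fluent that is not constant on $[X]$. If the two parts have $k_1$ and $k_2$ states, this takes at most $(4k_1-1)+(4k_2-1)+1=4k-1$ lines.
\end{proof}

\begin{example}\label{lamp}
In the example of the introduction all actions are always executable, $\act{look}$ determines $l$, and $D$ contains
\[ a_1\kw{causes}l\kw{if}f,g;\qquad a_1\kw{causes}\neg l\kw{if}\neg f;\qquad a_1\kw{causes}\neg l\kw{if}\neg g. \]
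The propositions for $a_2$ are obtained by exchanging $g$ and $\neg g$. Let $c$ be $a_1;\act{look};a_2;\act{look}$. The following triples are derivable.
\begin{description}
\item (1) $\{X\}d\{\KW f\}$ for every suffix $d$ of $c$ and every $X$ entailing $f$ or $\neg f$\\ (Lemma \ref{action}, AXIOM 1 and RULE 5, since no action changes $f$)
\item (2) $\{l\equiv f\}\act{look}\{\KW f\}$ and $\{l\equiv f\}\act{look};a_2;\act{look}\{\KW f\}$\\ ((1), Lemma \ref{action} and RULE 3)
\item (3) $\{\theta\}a_1\{l\equiv f\}$, where $\theta$ is $g$ or $f\equiv g$\\ (Lemma \ref{action})
\item (4) $\{\theta\}a_1;\act{look};a_2\{l\equiv f\}$, where $\theta$ is $\neg g$ or $f\equiv\neg g$\\ (Lemma \ref{action} and RULE 5)
\item (5) $\{\theta\}c\{\KW f\}$ for each of the six cases $\theta$\\ ((1)--(4) and RULE 5)
\item (6) $\{\emptyset\}c\{\KW f\}$\\ ((5) and RULE 7)
\end{description}
The last triple holds under neither approximation, since $f$ is never sensed or changed.
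\end{example}

\subsubsection{Soundness of $\PR_D$}

\begin{theorem}[Soundness]\label{sound}
For every assertion $X$, plan $c$ and goal $G$, if $D\vdash\{X\}c\{G\}$ then $D\models\{X\}c\{G\}$.
\end{theorem}
\begin{proof}
We check that the axioms are valid and that the rules preserve validity.
\begin{enumerate}
\item AXIOM 1 is valid by definition. AXIOM 2 is valid by Lemma \ref{res} and (\ref{single}).
\item In RULE 3, the first premise says that $a$ is executable throughout $[X]$. The successors of $([X],a;c)$ are then the configurations $([X\cup X_i],c)$, which are covered by the other premises.
\item In RULE 4, $([X],c_j)$ is the only successor of $([X],c)$.
\item RULE 5 is Lemma \ref{comp}.
\item RULE 6 preserves validity because (\ref{single}) is a condition on each state of $[X]$ separately.
\item For RULE 7, let $\{s,t\}\subseteq[X]$. If $s$ and $t$ differ on both $f$ and $g$, they agree on $f\equiv g$. So in every case $\{s,t\}$ is contained in the precondition of one of the premises. By Lemma \ref{pair}, $(\{s,t\},c)\Downarrow G$. The pair was arbitrary, so the same lemma gives $([X],c)\Downarrow G$.\qedhere
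\end{enumerate}
\end{proof}

\subsubsection{Completeness of $\PR_D$}

We first show that RULE 7 reduces a precondition to its pairs through few intermediate assertions. Fix an assertion $Z$ and an enumeration $f_1,\dots,f_n$ of the fluents. Write $s|_k$ for the bit string $s(f_1)\cdots s(f_k)$. Let $\mathcal W_k$ be the family of non-empty sets
\[ \{s\in[Z]\mid s|_k=u\text{ or }s|_k=v\},\qquad u,v\in\{0,1\}^k, \]
and let $\mathcal W:=\mathcal W_0\cup\dots\cup\mathcal W_n$. Then $[Z]\in\mathcal W_0$, and $|\mathcal W|\le\sum_{k\le n}4^k\le2\cdot4^n$.

Each of these sets is defined by an assertion. Add to $Z$ the literals over $f_1,\dots,f_k$ that are true in both $u$ and $v$. Then add $p\equiv q$ for all literals $p,q$ over $f_1,\dots,f_k$ that are true in $u$ and false in $v$. In particular, taking $Z=\emptyset$ and $k=n$, every pair is defined by an assertion. We therefore write such sets directly in triples.

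\begin{lemma}\label{split}
For $W\in\mathcal W$, the triple $\{W\}d\{G\}$ can be obtained from the triples $\{P\}d\{G\}$, where $P$ ranges over the pairs contained in $W$, using only RULE 7 and only preconditions from $\mathcal W$.
\end{lemma}
\begin{proof}
Let $W\in\mathcal W_k$ be given by $u$ and $v$, and use downward induction on $k$. If $k=n$, then $W$ is a pair. If $k<n$ and $u=v$, then $W\in\mathcal W_{k+1}$, as the strings $u0$ and $u1$ show.

Otherwise choose $i\le k$ with $u_i\ne v_i$, and apply RULE 7 with $f=f_i$ and $g=f_{k+1}$. The strings $u0,u1,v0,v1$ correspond bijectively to the four values of $(f,g)$, and each of the six cases retains exactly two of them. So every consistent premise has a precondition that belongs to $\mathcal W_{k+1}$ and is contained in $W$.
\end{proof}

\begin{theorem}[Completeness]\label{complete}
For every assertion $X$, plan $c$ and goal $G$, if $D\models\{X\}c\{G\}$ then this triple has a derivation in $\PR_D$ with at most $12\cdot4^n|c|$ lines, each of polynomial length.
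\end{theorem}
\begin{proof}
For a non-sensing action $a$, let $\mathcal W^a$ be the family $\mathcal W$ for $Z=\emptyset$ and an enumeration that lists $N(a)$ last. For any pair $P$, the set $\Res(a,P)$ allows one or two assignments to the fluents outside $N(a)$ and leaves the others free. Hence $\Res(a,P)\in\mathcal W^a$.

We claim that $\{P\}d\{G\}$ is derivable whenever $P$ is a pair, $d$ is a continuation of $c$, and $(P,d)\Downarrow_kG$. The proof is by induction on $k$. Note that $k\ge1$ unless $d=\emp$.
\begin{enumerate}
\item Suppose $d=\emp$. Then the triple is an instance of AXIOM 1.
\item Suppose $d$ begins with \textbf{case} or \textbf{while}. Then $P\subseteq B_j$ for a branch $(B_j,d')$, and $(P,d')\Downarrow_{k-1}G$. Apply the induction hypothesis and RULE 4.
\item Suppose $d=a;d'$ with $a$ a sensing action. Lemma \ref{action} gives $\{P\}a\{\emptyset\}$ in at most seven lines. Every $P'\in\Phi(a,P)$ is a pair with $(P',d')\Downarrow_{k-1}G$. Apply the induction hypothesis and RULE 3.
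\item Suppose $d=a;d'$ with $a$ non-sensing, and let $W=\Res(a,P)$. Lemma \ref{action} gives $\{P\}a\{W\}$ in at most seven lines. We have $(W,d')\Downarrow_{k-1}G$. By Lemma \ref{pair} and the induction hypothesis, $\{P'\}d'\{G\}$ is derivable for every pair $P'\subseteq W$. Lemma \ref{split}, applied to $\mathcal W^a$, gives $\{W\}d'\{G\}$. Now apply RULE 5.
\end{enumerate}
This proves the claim. By Lemma \ref{pair}, it applies to $(P,c)$ for all pairs $P\subseteq[X]$. Lemma \ref{split} with $Z=X$ then gives $\{X\}c\{G\}$.

To count lines, make the same choices each time a configuration $(P,d)$ is treated, and keep only the first occurrence of each line. There are at most $4^n$ pairs. For a fixed continuation $d$, each pair contributes the line $\{P\}d\{G\}$ and at most seven lines from Lemma \ref{action}. In case 4, $d$ also contributes at most $2\cdot4^n$ lines $\{W\}d'\{G\}$ with $W\in\mathcal W^a$, shared by all pairs. The last step adds at most $2\cdot4^n$ lines. By Lemma \ref{cont}, the total is at most $10\cdot4^n|c|+2\cdot4^n\le12\cdot4^n|c|$. Each line contains a single action or a continuation of $c$, so it has polynomial length.
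\end{proof}

\begin{remark}
Both theorems extend to arbitrary propositional formulas as loop conditions, as mutually exclusive case conditions, and in \textbf{Knows} and \textbf{Kwhether} goals. The proof of Lemma \ref{pair} is unchanged. The completeness proof applies RULE 4, and AXIOM 1 for the given goal, only to pairs. Restricting these instances to pairs keeps them checkable in polynomial time.
\end{remark}

\subsection{Subsystems for the Approximations}

Let $\PR_D[0]$ consist of groups 1--5 and $\PR_D[1]$ of groups 1--6, in both cases with a-states as the only assertions.

\begin{theorem}\label{approx}
Let $i\in\{0,1\}$, let $X$ be an a-state, and let $G$ be an a-state or $\KW p$. Then $D\models_i\{X\}c\{G\}$ if and only if the triple is derivable in $\PR_D[i]$. In that case $4\cdot3^n|c|$ lines suffice for $i=0$, and $4\cdot4^n|c|$ lines suffice for $i=1$.
\end{theorem}
\begin{proof}
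In this proof, successors and $\Downarrow_k$ refer to the $i$-approximation.

\emph{Soundness.} Let $X\subseteq X'$ be a-states and suppose $([X],c)$ is not failed. By monotonicity of $i$-executability and $\Res_i$, and disjointness of branches, $([X'],c)$ is not failed, and each of its successors is contained in a successor of $([X],c)$ with the same plan. Induction on $k$ shows that $\Downarrow_k$ passes from $X$ to $X'$; this extends the Monotonicity Lemma of \cite{zs}. The proof of Lemma \ref{comp} now shows that RULE 5 is sound.

AXIOM 1 and RULES 3 and 4 follow from the definition of successors. So does AXIOM 2, using Lemma \ref{res} when $i=1$. For $i=1$, the relation $D\models_1\{X\}a\{Y\}$ is equivalent to (\ref{single}), so RULE 6 is sound.

\emph{Completeness.} We derive $\{Z\}d\{G\}$ for all a-states $Z$ and continuations $d$ with $([Z],d)\Downarrow_kG$, by induction on $k$. For $\emp$ use AXIOM 1, and for a branch use RULE 4. If $d=a;d'$, then by RULE 3 or RULE 5 it suffices to derive $\{Z\}a\{\emptyset\}$ for sensing $a$, or $\{Z\}a\{\Res_i(a,Z)\}$ for non-sensing $a$.

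For $i=0$ this takes at most three lines, using groups 1, 2 and 5. There are $3^n$ a-states, which gives the first bound. For $i=1$ it takes at most $4|[Z]|-1$ lines by Lemma \ref{action}. Every state satisfies $2^n$ a-states, so $\sum_Z|[Z]|=4^n$, which gives the second bound.
\end{proof}

Thus, for deterministic domains and loop-free plans, $\PR_D[0]$ proves exactly the triples provable in the systems of \cite{zs}. The system $\PR_D[1]$ needs no test of 1-executability and no computation of $\Res_1$.

\subsection{Lower Bounds on the Length of Derivations}

We prove the lower bounds for a more generous system $\PR^*_D$, in which every k-state $X$ is an assertion, with $[X]=X$. Its axioms are AXIOM 1 and all valid triples $\{X\}a\{Y\}$. Its rules are RULES 3--5, with the members of $\Phi(a,X)$ in place of the $X\cup X_i$, and the following rule.
\begin{description}
\item COVER.
\[ \frac{\{X_1\}c\{G\},\ \cdots,\ \{X_m\}c\{G\}}{\{X\}c\{G\}}, \]
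where every pair contained in $X$ is contained in some $X_i$.
\end{description}
The proofs of Lemmas \ref{pair} and \ref{comp} and Theorem \ref{sound} do not depend on the form of assertions, so $\PR_D^*$ is sound. Every derivation in $\PR_D$ is a derivation in $\PR^*_D$ that uses COVER only for RULE 7.

Even without COVER, $\PR^*_D$ is complete: follow the successors, by induction on $k$ in $\Downarrow_k$. This COVER-free system is the direct transfer of \cite{zs} to the exact semantics.

\begin{lemma}\label{trace}
Let $\Pi$ be a derivation of $\{X\}c\{G\}$ in $\PR_D^*$. Let $(\Sigma,e)$ be reachable from $(X,c)$, with $e\neq\emp$, and let $\Delta\subseteq\Sigma$ be non-empty. Assume that $\Delta$ is a pair or that $\Pi$ is COVER-free. Then $\Pi$ has a line $\{Z\}e'\{G'\}$ such that $e'$ and $e$ begin with the same instruction, $\Delta\subseteq Z$, and $(Z,e)\Downarrow G$.
\end{lemma}
\begin{proof}
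Call a sequence of configurations $(\Delta_0,c_0),\dots,(\Delta_k,c_k)$ a \emph{thread} if for each $j<k$ we have $(\Delta_j,c_j)\to(\Delta',c_{j+1})$ for some $\Delta'\supseteq\Delta_{j+1}$. There is a thread with $\Delta_0\subseteq X$, $c_0=c$ and $(\Delta_k,c_k)=(\Delta,e)$: take the given run and shrink its last k-state. If $\Delta$ is a pair, fact (ii) in the proof of Lemma \ref{pair}, applied backwards along the run, gives such a thread consisting of pairs.

We prove the conclusion for every line $\{X\}c\{G\}$ of $\Pi$ and every such thread (of pairs, if $\Pi$ uses COVER), by induction on the position of the line. If $k=0$, the line itself will do, by soundness. Let $k\ge1$. As $c_k\ne\emp$, the plan $c$ is neither empty nor a single action, so the line is not an axiom.
\begin{enumerate}
\item If the line comes from RULE 3 or RULE 4, some premise has plan $c_1$, goal $G$, and a precondition containing $\Delta_1$. Apply the induction hypothesis to that premise and the rest of the thread.
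\item If it comes from COVER, the pair $\Delta_0$ lies in some $X_i$. Apply the induction hypothesis to that premise.
\item Suppose it comes by RULE 5 from $\{X\}d\{Y\}$ and $\{Y\}d'\{G\}$. Until $d$ has been used up, $c_j=d_j;d'$, where the configurations $(\Delta_j,d_j)$ form a thread and $d_0=d$. By soundness and Lemma \ref{pair}, each of them satisfies $\Downarrow Y$.

If $d_j=\emp$ for some $j\le k$, then $\Delta_j\subseteq Y$. Apply the induction hypothesis to the second premise and the thread from $j$ onwards.

Otherwise $e=d_k;d'$ with $d_k\ne\emp$. The induction hypothesis for the first premise gives a line with the required first instruction and a precondition $Z\supseteq\Delta$ such that $(Z,d_k)\Downarrow Y$. Lemma \ref{comp} gives $(Z,e)\Downarrow G$.\qedhere
\end{enumerate}
\end{proof}

It follows that $\PR_D$ needs both RULE 7 and equivalences, already for deterministic domains and loop-free plans.

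\begin{proposition}
Every derivation in $\PR_D$ of triple (6) of Example \ref{lamp} uses RULE 7 and contains an assertion that is not an a-state.
\end{proposition}
\begin{proof}
Write states as the values of $f,g,l$. After $a_1;\act{look}$, the k-state $\Sigma=\{000,010,100\}$ is reachable, with remaining plan $e=a_2;\act{look}$. No $Z$ with $(Z,e)\Downarrow\KW f$ contains both $000$ and $110$, since $e$ does not distinguish them.

An assertion of $\PR_D$ defines an affine space, so if it contains $\Sigma$ it contains $110$. An a-state that contains the pair $\{010,100\}$ contains both $000$ and $110$. Apply Lemma \ref{trace} with $\Delta=\Sigma$ and with $\Delta=\{010,100\}$, respectively.
\end{proof}

The remaining constructions use $n=m+2$ fluents $x_1,\dots,x_m,h,r$. All actions are always executable, and $D$ contains
\[ \act{toss}\kw{may\ affect}r,\qquad\act{read}\kw{determines}r. \]
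We write $x$ for $(x_1,\dots,x_m)$. The phrase ``$a$ copies $f$ if $\varphi$'' stands for the two propositions $a\kw{causes}r\kw{if}\varphi,f$ and $a\kw{causes}\neg r\kw{if}\varphi,\neg f$.

\begin{theorem}\label{tight}
For all $n\ge3$ and $\ell\ge14n$ there are a nondeterministic domain $D$ with $n$ fluents and a loop-free plan $c$ with $|c|=\ell$ such that $\{\emptyset\}c\{\emptyset\}$ is valid and each of its derivations in $\PR^*_D$, hence also in $\PR_D$, has at least $4^n\ell/32$ lines.
\end{theorem}
\begin{proof}
Let $a_i^0$ copy $x_i$ if $\neg h$, and let $a_i^1$ copy $x_i$ if $h$. Let $\act{reveal}$ determine $h$. Let $b_1,\dots,b_L$ be distinct actions without effects, where $L=\ell-7m-2\ge\ell/2$. Put
\begin{align*}
d_i&:=\act{toss};a_i^0;\act{read};\act{toss};a_i^1;\act{read},\\
t_i&:=\mathbf{case}\ x_i\to\emp.\ \neg x_i\to\emp.\ \mathbf{endcase},\\
c&:=d_1;\cdots;d_m;\ b_1;\cdots;b_L;\ \act{reveal};\ t_1;\cdots;t_m.
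\end{align*}
Then $|c|=7m+L+2=\ell$.

If the two readings in $d_i$ are $u_i$ and $v_i$, the first excludes exactly the states with $\neg h$ and $x_i\ne u_i$, and the second those with $h$ and $x_i\ne v_i$. So the k-states reached after $d_m$ are exactly the $4^m$ pairs
\[ P_{u,v}=\{(x{=}u,\ h{=}0,\ r{=}v_m),\ (x{=}v,\ h{=}1,\ r{=}v_m)\},\qquad u,v\in\{0,1\}^m. \]
After $\act{reveal}$ a single state remains, so every $t_i$ succeeds and the triple is valid.

Let $e_j$ be the suffix of $c$ beginning with $b_j$. For all $j,u,v$, Lemma \ref{trace} gives a line whose plan begins with $b_j$ and whose precondition $Z\supseteq P_{u,v}$ satisfies $(Z,e_j)\Downarrow\emptyset$. Two states of $Z$ that agree on $h$ must agree on $x$, since otherwise some $t_i$ fails. Hence $Z$ determines $(u,v)$. These lines are therefore distinct, and their number is $4^mL\ge4^n\ell/32$.
\end{proof}

\begin{theorem}\label{double}
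For every $n\ge3$ there are a nondeterministic domain $D$ with $n$ fluents, of size polynomial in $n$, and a valid triple whose plan has one loop, such that the triple has a derivation in $\PR_D$ with at most $120\cdot4^n$ lines, while each of its COVER-free derivations in $\PR_D^*$ has at least $2^{2^{n-3}}$ lines.
\end{theorem}
\begin{proof}
Let $M=2^{m-1}=2^{n-3}$, and read $x$ as a number below $2M$ with most significant bit $x_m$. We use the following actions.
\begin{itemize}
\item $\act{leak}$ copies $h$ if $x=M-1$.
\item $\act{inc}$ adds one to $x$ modulo $2M$. For each $i$, it causes $x_i$ if $x_1,\dots,x_{i-1},\neg x_i$, and causes $\neg x_i$ if $x_1,\dots,x_i$.
\item $\act{limit}$ causes $\neg r$ if $\neg x_m$, and causes $r$ if $x=2M-1$.
\item $\act{reveal}$ determines $x_1,\dots,x_m$.
\end{itemize}
The triple is $\{\neg r,\neg x_m\}c\{\KW h\}$, where
\[ c:=\mathbf{while}\ \neg r\kw{do}\act{toss};\act{leak};\act{read};\act{inc};\act{toss};\act{limit};\act{read}\ \mathbf{od};\ \act{reveal}. \]

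\emph{Validity.} Consider a k-state at the loop test after $j$ rounds, and let $w_1,\dots,w_j$ be the first readings of these rounds. By induction on $j$, the fluent $r$ is constant on it, and each of its states satisfies
\begin{gather*}
j\le x<M+j,\qquad \neg r\Rightarrow x<2M-1,\qquad r\Rightarrow x\ge M,\\
x\ge M\Rightarrow h=w_{M+j-x}.
\end{gather*}
Indeed, the second condition prevents overflow, so the first is preserved. The action $\act{limit}$ restores the second and third. The action $\act{leak}$ establishes the fourth in the round in which $x$ becomes $M$, and $j-x$ never changes.

So the loop test never fails, and there are fewer than $2M$ rounds. On exit, $h$ is a function of $x$ on the k-state, so $h$ is known after $\act{reveal}$. Since $|c|=10$, Theorem \ref{complete} gives the upper bound.

\emph{Lower bound.} For $w\in\{0,1\}^M$, consider $M$ rounds with first readings $w_1,\dots,w_M$ and second readings $0,\dots,0,1$. For every $y<M$, the initial state with $x=y$ and $h=w_{M-y}$ is compatible with these readings. To see this, note that its first reading is forced only in round $M-y$, where it equals $w_{M-y}$. Its second reading can be $0$ in a round $j<M$ because $y+j<2M-1$, and can be $1$ in round $M$ because $y+M\ge M$.

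Hence some $(\Sigma_w,\act{reveal})$ is reachable in which $\Sigma_w$ contains, for each $y<M$, a state with $x=M+y$ and $h=w_{M-y}$. By Lemma \ref{trace}, a COVER-free derivation has a precondition $Z\supseteq\Sigma_w$ with $(Z,\act{reveal})\Downarrow\KW h$. On such a $Z$ the fluent $h$ is a function of $x$, so $Z$ determines $w$. This gives $2^M$ distinct lines.
\end{proof}

Finally we consider proof systems of arbitrary form. The Nondeterministic Strong Exponential Time Hypothesis (NSETH) \cite{nseth} is the following conjecture: for every $\delta>0$ there is a $k$ such that unsatisfiability of $k$-CNF formulas in $V$ variables cannot be recognized in nondeterministic time $O(2^{(1-\delta)V})$.

\begin{theorem}\label{nseth}
Assume NSETH, and let $1<\beta<4$. There is no sound proof system for triples over nondeterministic domains in which every valid triple with a loop-free plan has a proof that can be read and checked in time $\beta^n$ times a polynomial in the size of the domain and the triple.
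\end{theorem}
\begin{proof}
Let $C_1\wedge\dots\wedge C_L$ be a $k$-CNF formula in variables $y_1,\dots,y_m,z_1,\dots,z_m$, adding a dummy variable if necessary. Let $\varphi_j$ be the conjunction over $x$ which says that the assignment $y:=x$ falsifies all $y$-literals of $C_j$. Define $\psi_j$ likewise for the $z$-literals. Take the propositions
\[ a_j\kw{causes}r\kw{if}\neg h,\varphi_j;\qquad a_j\kw{causes}\neg r\kw{if}h,\psi_j, \]
and let $c$ be the concatenation of the plans $\act{toss};a_j;\act{read}$ for $j=1,\dots,L$.

No action changes $x$ or $h$. A state with $h=0$, $x=u$ and a state with $h=1$, $x=v$ can give the same $j$th reading unless $u$ satisfies $\varphi_j$ and $v$ satisfies $\psi_j$, that is, unless $(u,v)$ falsifies $C_j$. So some final k-state contains both values of $h$ if and only if the formula is satisfiable. Hence $\{\emptyset\}c\{\KW h\}$ is valid if and only if the formula is unsatisfiable.

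Guessing and checking a proof would recognize unsatisfiability in $V=2m$ variables in time $\beta^{V/2+2}$ times a polynomial. Since $\sqrt\beta<2$ does not depend on $k$, this contradicts NSETH.
\end{proof}

\section{Conclusions}

We have obtained a sound and complete proof system for the exact semantics of $\AK$ with loops and unconditional nondeterministic effects. Its only axiom about actions is the one for the 0-approximation. Adding the two-case rule gives the 1-approximation, and adding equivalences and the six-case rule then gives the exact semantics. The bound on the number of lines grows only from $O(3^n|c|)$ to $O(4^n|c|)$.

Several of the ideas have close relatives. Son and Tu \cite{sontu} make the 0-approximation complete for conformant planning by splitting on suitable unknown fluents, and RULE 6 is a local form of such splitting. Comparing two runs with the same observations is the basis of diagnosability testing \cite{twin}, and of self-composition and 2-safety in information flow \cite{selfcomp,twosafety}. Lemma \ref{pair} applies that idea to total correctness of plans whose control flow depends on knowledge. Describing two valuations by constants and a single symbolic bit goes back to Roth's D-calculus \cite{roth}.

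Hyper Hoare Logic \cite{hhl} and the logic of Baldan, Bruni, Ranzato and Rigo \cite{appl} have general completeness theorems, given sufficiently expressive assertions and with entailment between assertions taken for granted. COVER is a rule of the same kind as the density-guarded join rule of \cite{appl}, with pairs as the basis. Theorem \ref{complete} shows that for $\AK$ one fixed six-premise instance of it suffices, with short assertions and no oracle.

Some limitations remain. The Pair Lemma depends on conditions that are mutually exclusive and must be known to hold. It fails for knowledge-based programs that branch on ignorance, whose verification with loops is EXPSPACE-complete \cite{lz}. Theorems \ref{tight}--\ref{nseth} use the nondeterministic action $\act{toss}$, and we have not determined the optimal length of derivations for deterministic domains. It would also be worthwhile to treat plans that terminate only under a fairness assumption.

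\begin{thebibliography}{99}

\bibitem{appl}
P.~Baldan, R.~Bruni, F.~Ranzato, and D.~Rigo.
The program logic of abstract interpretation.
arXiv:2601.20370, 2026.

\bibitem{selfcomp}
G.~Barthe, P.~R. D'Argenio, and T.~Rezk.
Secure information flow by self-composition.
In \emph{Proc. CSFW}, 2004.

\bibitem{nseth}
M.~L. Carmosino, J.~Gao, R.~Impagliazzo, I.~Mihajlin, R.~Paturi, and S.~Schneider.
Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility.
In \emph{Proc. ITCS}, 2016.

\bibitem{hhl}
T.~Dardinier and P.~M\"uller.
Hyper Hoare Logic: (Dis-)proving program hyperproperties.
In \emph{Proc. PLDI}, 2024. Extended version: arXiv:2301.10037.

\bibitem{twin}
S.~Jiang, Z.~Huang, V.~Chandra, and R.~Kumar.
A polynomial algorithm for testing diagnosability of discrete-event systems.
\emph{IEEE Transactions on Automatic Control}, 46(8):1318--1321, 2001.

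\bibitem{lz}
J.~Lang and B.~Zanuttini.
Knowledge-based programs as plans: The complexity of plan verification.
In \emph{Proc. ECAI}, pages 504--509, 2012.

\bibitem{levesque}
H.~J. Levesque.
What is planning in the presence of sensing?
In \emph{Proc. AAAI}, pages 1139--1146, 1996.

\bibitem{lmt}
J.~Lobo, G.~Mendez, and S.~R. Taylor.
Knowledge and the action description language $\mathcal A$.
\emph{Theory and Practice of Logic Programming}, 1(2):129--184, 2001. arXiv:cs/0404051.

\bibitem{roth}
J.~P. Roth.
Diagnosis of automata failures: A calculus and a method.
\emph{IBM Journal of Research and Development}, 10(4):278--291, 1966.

\bibitem{cautious}
Y.~Shen and X.~Zhao.
Proof systems for planning under cautious semantics.
\emph{Minds and Machines}, 23(1):5--45, 2013.

\bibitem{sb}
T.~C. Son and C.~Baral.
Formalizing sensing actions: A transition function based approach.
\emph{Artificial Intelligence}, 125(1--2):19--91, 2001.

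\bibitem{sontu}
T.~C. Son and P.~H. Tu.
On the completeness of approximation based reasoning and planning in action theories with incomplete information.
In \emph{Proc. KR}, 2006.

\bibitem{twosafety}
T.~Terauchi and A.~Aiken.
Secure information flow as a safety problem.
In \emph{Proc. SAS}, 2005.

\bibitem{zs}
X.~Zhao and Y.~Shen.
Proof system for plan verification under 0-approximation semantics.
arXiv:1108.5943, 2011.

\end{thebibliography}

\end{document}
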